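# On the Sharp Identification of the Optimal Transformation of a Surrogate Marker

Claude

*Autonomous unpublished manuscript*

**Summary.** A surrogate marker is most useful when the treatment effect on the marker predicts the effect on the primary outcome in the same patient. The transformation of the marker that does this best, the oracle, depends on the unobservable joint law of the potential outcomes. We determine what trial data or real world data imply about the oracle when this dependence is unrestricted. For a continuous marker, the weak closure of the identified set is convex and is described by one explicit family of inequalities. This gives sharp bounds on the proportion of treatment effect (PTE) explained by the oracle, and on every other linear contrast. The effect that the oracle predicts for a future study is bounded exactly when the future shift in the marker is a covariate reweighting of the observed shift. Otherwise every real value is compatible with the data. We also find an interval for the PTE that no valid procedure can shrink, and construct confidence limits for its endpoints. In a normal example, the PTE computed under working independence is 0.11, although the data imply an oracle PTE of at least 0.8.

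**Key words:** Optimal transport; Partial identification; Proportion of treatment effect explained; Real world data; Surrogate marker.

## 1. Introduction

Primary outcomes in clinical trials can take years to observe. A reliable surrogate marker allows earlier decisions, and real world data (RWD) offer large samples in which to assess candidate markers. Following Prentice (1989), much of this assessment has been based on the proportion of treatment effect (PTE) explained by the marker (Freedman et al., 1992; Wang & Taylor, 2002; Parast et al., 2016).

Wang et al. (2020) proposed to transform the marker first, so that the individual treatment effect on the transformed marker best predicts the individual effect on the outcome. We call this transformation the *oracle*. It involves both potential outcomes of one patient, so they computed a substitute, $g_{\rm opt}$, under a working assumption of independence between the arms. Han, Wang & Cai (2021) extended the estimation of $g_{\rm opt}$ to RWD and singled out working independence as their strongest assumption.

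Later work avoids the assumption by changing the target. Wang et al. (2022) use a single-arm loss, and Margueritte et al. (2026) match conditional average effects. Closest to this paper, Liu et al. (2026) retain the individual-level loss and choose a maximin transformation from a finite basis, over a class of cross-arm covariance matrices. These methods do not determine the possible values of the oracle or of its PTE. Optimal transport gives sharp bounds for expectations of known functions of the potential outcomes (Ji et al., 2023) and characterizes identified sets in moment models (Fan et al., 2025). The oracle, however, solves an infinite-dimensional equation whose operator is itself unidentified.

In this paper we find the identified set of the oracle up to weak closure, and that of each linear contrast up to its endpoints. The bounds follow from a short reflection argument. The main work is to show that they exhaust the information in the data. We then study inference and give closed-form examples.

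## 2. Methods

### 2.1 Setting and notations

For $a=0,1$, let $Z_a=(S_a,Y_a)$ be the potential marker and outcome under treatment $A=a$. The marker and the baseline covariates $X$ may be vectors, and $EY_a^2<\infty$. We observe $n$ independent copies of $(X,A,Z_A)$ and assume
$$\pi_a(X)=P(A=a\mid X)>0,\qquad (Z_0,Z_1)\perp A\mid X.$$
A trial without covariates is the case of constant $X$.

These assumptions identify the law $P_a$ of $(X,Z_a)$. A *coupling* is a law $Q$ of $(X,Z_0,Z_1)$ with margins $P_0$ and $P_1$. Every coupling reproduces the observed law when $A$ is drawn from the propensity score. We give the set $\mathcal Q$ of couplings the topology of weak convergence. Let $Q_\perp$ be the coupling with $Z_0\perp Z_1\mid X$. A coupling is *regular* if it has a density with respect to $Q_\perp$ that is bounded away from zero.

Let $F_a$ be the law of $S_a$ and $F=(F_0+F_1)/2$. Transformations belong to the Hilbert space $\mathcal H$ of functions in $L^2(F)$ modulo constants, with norm $\|h\|_F$ equal to the standard deviation under $F$. A *contrast* is a continuous linear functional $\ell$ on $\mathcal H$. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L^2$ norm and inner product. Write
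$$D=Y_1-Y_0,\quad \nabla h=h(S_1)-h(S_0),\quad \tau=E(D\mid X),\quad \tau_h=E(\nabla h\mid X).$$
Both $\tau$ and $\tau_h$ are identified. Put $\Delta=E\tau$, assumed positive, $\Delta_h=E\tau_h$, and ${\rm PTE}_h=\Delta_h/\Delta$.

### 2.2 Target parameter and conditions

An oracle for $Q$ is a minimizer over $\mathcal H$ of
$$L_Q(h)=E_Q(D-\nabla h)^2.$$
The identified set $\mathcal I$ consists of all transformations that are oracles for some $Q\in\mathcal Q$. The substitute $g_{\rm opt}$ minimizes the same loss computed as if $Z_0\perp Z_1$.

Two identified losses bracket $L_Q(h)$:
$$\underline L(h)=\|\tau-\tau_h\|^2,\qquad \overline L(h)=\max_{Q\in\mathcal Q}L_Q(h)=E\int_0^1\{q_1(u\mid X)-q_0(1-u\mid X)\}^2du.$$
Here $q_a(\cdot\mid X)$ is the conditional quantile function of $Y_a-h(S_a)$. The first loss is the criterion of Margueritte et al. (2026). The formula for the second is the classical antitone coupling bound (Cambanis et al., 1976), applied given $X$.

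For sharpness we use three conditions on the observed law.

**(C1)** The conditional law of each $S_a$ given $X$ is almost surely atomless.

**(C2)** $F_0$ and $F_1$ are not mutually singular. For some $\rho_0<1$, ${\rm var}[E\{h(S_a)\mid X\}]\le\rho_0^2\,{\rm var}\{h(S_a)\}$ for all $h$ and both $a$.

**(C3)** $v_*=\sum_aE\,{\rm var}(Y_a\mid S_a,X)>0$.

Thus the marker is continuous, the arms overlap, the maximal correlation of marker and covariates is below one, and the outcome has some residual noise. Under (C2), each regular $Q$ has a unique oracle $g_Q$.

## 3. Two Sharp Identification Results

### 3.1 The oracle transformation

A quadratic function is symmetric about its minimizer. If $g$ is an oracle for $Q$, then for every $h$,
$$\underline L(2g-h)\le L_Q(2g-h)=L_Q(h)\le\overline L(h).\tag{1}$$
This observation is related to the hypercircle method of Prager & Synge (1947). Define
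$$\mathcal K=\{g\in\mathcal H:\ \underline L(2g-h)\le\overline L(h)\text{ for all }h\in\mathcal H\},$$
and define $\mathcal K(Q)$ in the same way with $L_Q$ in place of $\overline L$. The set $\mathcal K$ is identified, closed and convex. By (1), $\mathcal I\subset\mathcal K$ without any of (C1)–(C3). In Appendix 1 we prove the converse.

**Theorem 1.** *Under (C1)–(C3), $\mathcal K$ is the weak closure of $\mathcal I$. More precisely:*

*(a) $\mathcal K=\bigcup_{Q_0\in\mathcal Q}\mathcal K(Q_0)$.*

*(b) Let $g\in\mathcal K(Q_0)$, let $\ell_1,\dots,\ell_m$ be contrasts, and let $\epsilon>0$. Every neighborhood of $Q_0$ contains a regular coupling $Q$ with $\max_j|\ell_j(g_Q)-\ell_j(g)|<\epsilon$.*

By part (b), even knowing the coupling to within an arbitrarily small weak neighborhood leaves all of $\mathcal K(Q_0)$ unresolved.

### 3.2 The PTE and predictions for future studies

Let $\mathcal T$ be the $L^2$ closure of $\{\tau_h:h\in\mathcal H\}$. Let $\tau^*$ be the projection of $\tau$ on $\mathcal T$, and put $L_*=\|\tau-\tau^*\|^2$. The following result is proved in Appendix 2.

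**Theorem 2.** *Assume (C1)–(C3), and let $\ell\ne0$ be a contrast.*

*(a) Suppose that $\ell(h)=\langle w,\tau_h\rangle$ for all $h$, for some square integrable $w(X)$. Replace $w$ by its projection on $\mathcal T$ and put*
$$\ell_-=\tfrac12\sup_h\left[\langle w,\tau\rangle+\ell(h)-\|w\|\{\overline L(h)-L_*\}^{1/2}\right],$$
$$\ell_+=\tfrac12\inf_h\left[\langle w,\tau\rangle+\ell(h)+\|w\|\{\overline L(h)-L_*\}^{1/2}\right].$$
*Then $\ell_-<\langle w,\tau\rangle<\ell_+$ and $(\ell_-,\ell_+)\subset\ell(\mathcal I)\subset[\ell_-,\ell_+]$.*

*(b) If there is no such $w$, then $\ell(\mathcal I)=\mathbb R$.*

*In both cases every interior value is attained by a regular coupling.*

Consider a future study whose marker laws $F_0',F_1'$ have densities in $L^2(F)$. The oracle predicts the effect $\int g_Q\,d(F_1'-F_0')$. By Theorem 2, the present data bound this prediction if and only if
$$F_1'-F_0'=E[w(X)\{F_1(\cdot\mid X)-F_0(\cdot\mid X)\}]$$
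for some square integrable, possibly signed, $w$. This covers the same treatments in a reweighted population. A similar range condition arises in instrumental variable regression (Severini & Tripathi, 2012).

Taking $\ell(h)=\Delta_h/\Delta$ gives sharp bounds on the oracle PTE. A simpler interval follows from (1) and $(\Delta+\Delta_h-2\Delta_g)^2\le\underline L(2g-h)$. Every oracle PTE lies in
$$[p_-,p_+]=\bigcap_{h\in\mathcal H}\left[\frac{1+{\rm PTE}_h}2-\frac{\overline L(h)^{1/2}}{2\Delta},\ \ \frac{1+{\rm PTE}_h}2+\frac{\overline L(h)^{1/2}}{2\Delta}\right].\tag{2}$$
Under (C1)–(C3), this interval is sharp whenever $\mathcal T$ contains $1$ and $\tau$.

In particular, take a trial without covariates in which $F_0\ne F_1$. Then $\mathcal K=\{g:p_-\le{\rm PTE}_g\le p_+\}$, and multiples of the PTE are the only contrasts of the oracle that the trial restricts.

## 4. Confidence Limits

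With covariates, Theorem 2 may give a shorter interval than (2). We show in Appendix 3 that no valid procedure can exploit the difference.

**Theorem 3.** *Fix $n$. Suppose that a confidence set $\mathcal C_n$ covers ${\rm PTE}_{g_Q}$ with probability at least $1-\alpha$, for every observed law satisfying (C1)–(C3) and every regular coupling. Then under every such law,*
$$P(p\in\mathcal C_n)\ge1-\alpha\qquad\text{for all }p\in(p_-,p_+).$$
*Moreover, $p_-<1<p_+$.*

Data can therefore certify that the oracle PTE is large, but no valid test has power beyond its level against the value 1. The useful target is $p_-$. To estimate it we adapt the dual bounds of Ji et al. (2023).

Let $\phi(x,r)$ be measurable and continuous in $r$, with conjugate $\phi^*(x,r)=\sup_y\{ry-\phi(x,y)\}$. For a function $h$, put
$$e_1=Y_1-h(S_1),\quad e_0=h(S_0)-Y_0,\quad \nu_1=e_1^2+2\phi(X,e_1),\quad\nu_0=e_0^2+2\phi^*(X,e_0).$$
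We consider pairs $(h,\phi)$ for which $\nu_0$ and $\nu_1$ are integrable. Since $(e_0+e_1)^2\le\nu_0+\nu_1$, we have $\Lambda:=E\nu_0+E\nu_1\ge\overline L(h)$. Hence
$$p(h,\phi):=\frac{\Delta+\Delta_h-\Lambda^{1/2}}{2\Delta}\le p_-.$$
The vector $(\Delta,\Delta_h,\Lambda)$ equals $E\mathbf b_0+E\mathbf b_1$, where $\mathbf b_a=\{(2a-1)Y_a,(2a-1)h(S_a),\nu_a\}$.

Use half of the sample to choose $(\hat h,\hat\phi)$ and to estimate $\pi_a$ and $\boldsymbol\zeta_a=E(\mathbf b_a\mid X)$. On the other half, average the augmented inverse probability weighted summand (Robins et al., 1994)
$$\boldsymbol\Gamma=\sum_a\{\hat\omega_a\mathbf b_a-(\hat\omega_a-1)\hat{\boldsymbol\zeta}_a(X)\},\qquad\hat\omega_a=I(A=a)/\hat\pi_a(X).$$
Substitution gives an estimator $\hat p$ and a delta-method standard error $\widehat{\rm se}$.

**Theorem 4.** *Assume (C3), and take expectations conditionally on the first half. Suppose that $E|\boldsymbol\Gamma|^4=O_p(1)$, that the delta-method variance of one summand is bounded away from zero in probability, and that*
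$$\textstyle\sum_a\|\pi_a/\hat\pi_a-1\|\,\|\hat{\boldsymbol\zeta}_a-\boldsymbol\zeta_a\|=o_p(n^{-1/2}).$$

*(a) $\{\hat p-p(\hat h,\hat\phi)\}/\widehat{\rm se}$ converges in law to $N(0,1)$. Hence $\hat p-z_{1-\alpha}\widehat{\rm se}$ is an asymptotically valid lower limit for the oracle PTE, however poorly $(\hat h,\hat\phi)$ is chosen.*

*(b) Suppose that $p_-=p(h^\circ,\phi^\circ)$, with $C^{-1}\le\partial_r^2\phi^\circ\le C$. Let $\gamma(x)$ be the Lipschitz constant of $(\hat\phi-\phi^\circ)(x,\cdot)$. Then, for a constant $C'$,*
$$0\le p_--p(\hat h,\hat\phi)\le C'\left\{\int(\hat h-h^\circ)^2dF+E\gamma(X)^2\right\}.$$
*If the right side is $o_p(n^{-1/2})$, then $(\hat p-p_-)/\widehat{\rm se}$ converges in law to $N(0,1)$.*

The proof is in Appendix 3. Reversing the sign of the square root gives the corresponding results for $p_+$.

## 5. Numerical Examples

Let $(A^*,S^*,Y^*)$ describe a patient in a hypothetical 1:1 trial, with the arms coded as $A^*=\pm1$. Put
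$$v_A=E\,{\rm var}(A^*\mid S^*),\quad v_Y=E\,{\rm var}(Y^*\mid S^*),\quad v_{AY}=E\,{\rm cov}(A^*,Y^*\mid S^*).$$
We show in Appendix 4 that $[p_-,p_+]$ lies in the interval with endpoints
$$1-\frac{v_{AY}\pm(v_Av_Y)^{1/2}}{\Delta}.\tag{3}$$
The two intervals coincide if there are no covariates and $Z_1$ has the law of $z-Z_0$ for a constant $z$. This includes normal arms with a common covariance matrix.

**Example 1.** Let $S_a\sim N(a\mu,1)$ and $Y_a\mid S_a\sim N(\rho S_a,1-\rho^2)$, with $\mu>0$ and $0<\rho<1$. Prentice's conditional independence criterion holds, and ${\rm PTE}_{g_{\rm opt}}=1$. The sharp bounds on the oracle PTE are
$$1\pm\{v_A(1-\rho^2)\}^{1/2}/(\rho\mu).$$
Thus $p_->0$ exactly when $\rho^2>v_A/(v_A+\mu^2)$. For $\mu=0.5$ this requires a within-arm correlation above about 0.89.

**Table 1.** *Oracle PTE in Example 1. The last column is the range over $\mathcal K(Q_\perp)$, whose values can be approached by couplings arbitrarily near independence.*

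| $\mu$ | $\rho$ | $v_A$ | Sharp bounds | Near independence |
|---|---|---|---|---|
| 0.5 | 0.80 | 0.941 | (−0.46, 2.46) | (0.00, 2.00) |
| 0.5 | 0.95 | 0.941 | (0.36, 1.64) | (0.56, 1.44) |
| 1.0 | 0.80 | 0.796 | (0.33, 1.67) | (0.57, 1.43) |
| 1.0 | 0.95 | 0.796 | (0.71, 1.29) | (0.81, 1.19) |

**Example 2.** With $X,\varepsilon_a,\varepsilon_a'$ independent and standard normal, let
$$S_a=0.5a+(X+\varepsilon_a)/\sqrt2,\qquad Y_a=S_a-\sqrt2X+0.1\varepsilon_a'.$$
For $h(s)=s$ we have ${\rm PTE}_h=1$ and $\overline L(h)=0.04$. By (2), every oracle PTE lies in $[0.8,1.2]$. Yet ${\rm PTE}_{g_{\rm opt}}=1-v_A/(2-v_A)\approx0.11$. Once covariates are recorded, the working-independence value can lie far outside the identified set.

## 6. Discussion

We have described what one study reveals about the oracle transformation of a continuous marker. It bounds the PTE and the effects in reweighted populations, and it places no restriction on any other contrast. The quantity ${\rm PTE}_{g_{\rm opt}}$ remains meaningful for comparisons between two independent patients, as Han et al. (2021) point out. A claim about the oracle for the same patient needs a bound such as $p_-$.

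The results have some limitations. First, the couplings that prove sharpness vary on a fine scale and have rapidly oscillating oracles. Smoothness assumptions on the coupling could narrow the bounds, although data cannot check them. Second, (2) remains valid for discrete markers, but we do not claim that it is sharp for them. The same applies to an oracle restricted to a convex class, such as monotone functions. There $L_Q(2g-h)\le L_Q(h)$ for $h$ in the class, so (2) holds with the intersection taken over that class. Third, we have not studied the finite-sample behavior of $\hat p$.

## Appendix 1

### The identified set of the oracle transformation

We use throughout that $\|\tau_h\|\le\|\nabla h\|\le2\|h\|_F$ under every coupling.

**Lemma 1.** *Under (C2), there is $\kappa\in(0,1]$ such that*
$$\kappa\|h\|_F^2\le\sum_aE\,{\rm var}\{h(S_a)\mid X\}\le E_{Q_\perp}(\nabla h)^2.$$
*The same $\kappa$ works for the enlarged marker $(S_a,U_a)$ if $U_0,U_1$ are uniform on one finite set, independently of each other and of all other variables.*

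*Proof.* The second inequality follows from conditional independence. Let $s^2=\sum_a{\rm var}\,h(S_a)$, so that $\|h\|_F^2=s^2/2+\Delta_h^2/4$. Integrating $\Delta_h^2\le2\sum_a\{h-Eh(S_a)\}^2$ against the nonzero measure $F_0\wedge F_1$ bounds $\Delta_h^2$ by a multiple of $s^2$. The middle expression is at least $(1-\rho_0^2)s^2$, which gives the first inequality.

For the enlarged marker, split $h$ into its average over the label and a remainder $h'$. The remainder adds $\|h'\|^2$ to the squared norm and $2\|h'\|^2$ to the middle expression, where $\|h'\|$ is computed under $F\otimes{\rm Unif}$. ∎

If $Q\ge\eta Q_\perp$ for some $\eta>0$, the form $E_Q(\nabla g\nabla h)$ is therefore bounded and coercive on $\mathcal H$. The oracle then exists and is the unique solution of the normal equations
$$E_Q\{(D-\nabla g_Q)\nabla h\}=0\qquad\text{for all }h.$$

Let $V_Q(h)=E\,{\rm var}_Q(D-\nabla h\mid X)=L_Q(h)-\underline L(h)$. For $t\in\mathcal T$, define
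$$\Phi(Q,t,h)=L_Q(h)-\|\tau+\tau_h-2t\|^2=V_Q(h)-4\langle\tau-t,\tau_h-t\rangle.\tag{4}$$
This function is jointly concave in $(Q,t)$, and is convex and continuous in $h$. Also, $g\in\mathcal K(Q)$ if and only if $\inf_h\Phi(Q,\tau_g,h)\ge0$.

**Lemma 2.** *Under (C2) and (C3), $V_{Q_\perp}(h)\ge c(1+\|h\|_F^2)$ for some $c>0$. Moreover, $\inf_h\Phi(Q_\perp,t,h)>0$ for all $t\in\mathcal T$ close enough to $\tau^*$.*

*Proof.* We have $V_{Q_\perp}(h)=\sum_aE\,{\rm var}\{Y_a-h(S_a)\mid X\}\ge v_*$. By Lemma 1, it is also at least $\kappa\|h\|_F^2/2-\sum_a{\rm var}\,Y_a$. A convex combination of these bounds gives the first claim. The second follows from
$$|\langle\tau-t,\tau_h-t\rangle|=|\langle\tau^*-t,\tau_h-t\rangle|\le\|\tau^*-t\|(2\|h\|_F+\|t\|).\qquad∎$$

**Proof of Theorem 1(a).** The set $\mathcal Q$ is convex, tight and closed, hence compact. The map $Q\mapsto L_Q(h)$ is affine. It is also continuous, because approximating the two residuals in $L^2(P_a)$ by bounded continuous functions approximates $L_Q(h)$ uniformly in $Q$.

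Sion's (1958) theorem permits interchanging a maximum over a compact convex set and an infimum over a convex set for a separately continuous concave–convex function. For $g\in\mathcal K$ it gives
$$\max_Q\inf_h\Phi(Q,\tau_g,h)=\inf_h\max_Q\Phi(Q,\tau_g,h)\ge0.$$
Thus $g$ belongs to some $\mathcal K(Q_0)$. The reverse inclusion is immediate. ∎

**Proof of Theorem 1(b).** We split $D-\nabla g$ into a residual $R$ that satisfies the normal equations and a second variable $G$. We then realize $G$ as the change in an artificial label attached to the marker. Finally, we encode the label in the fine digits of the marker. The label construction resembles a Rokhlin tower. The encoding follows the idea of purification in game theory (Dvoretzky et al., 1951; Aumann et al., 1983).

By Lemma 2, there is $g_1$ with $\inf_h\Phi(Q_\perp,\tau_{g_1},h)>0$. Move $(Q_0,g)$ an arbitrarily small distance along the segment towards $(Q_\perp,g_1)$. By concavity, we may then assume that $Q_0$ dominates a positive multiple of $Q_\perp$ and that
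$$4\sigma^2:=\inf_h\Phi(Q_0,\tau_g,h)>0.$$

*Step 1: splitting the individual effect.* Work under $Q_0$. Let $\mathcal E$ be the $L^2$ closure of $\{\nabla k-\tau_k:k\in\mathcal H\}$, and write
$$D-\nabla g=(\tau-\tau_g)+b+d,\qquad b\in\mathcal E,\quad d\perp\mathcal E.$$
Both $b$ and $d$ have conditional mean zero given $X$. By (4),
$$0\le\Phi(Q_0,\tau_g,g+k)=\|b-(\nabla k-\tau_k)\|^2+\|d\|^2-4\langle\tau-\tau_g,\tau_k\rangle.$$
The last inner product is linear in $k$, and the display bounds it on the set $\|\nabla k-\tau_k\|\le1$. It therefore equals $\langle\beta,\nabla k-\tau_k\rangle$ for some $\beta\in\mathcal E$. Minimizing over $k$ gives
$$\sigma^2=\|d\|^2/4-\langle\beta,b+\beta\rangle.$$

Let $\xi$ be an independent fair sign, and set
$$G=b+\beta+d/2+\sigma\xi,\qquad R=(\tau-\tau_g)-\beta+d/2-\sigma\xi.$$
Direct calculation gives
$$D-\nabla g=G+R,\quad E(G\mid X)=0,\quad\langle R,G\rangle=0,\quad\langle R,\nabla h\rangle=0\ \text{ for all }h.$$

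By coercivity, each $\ell_j$ has a representation $\ell_j(h)=\langle\nabla k_j,\nabla h\rangle$. Put $W_j=\nabla k_j-\xi\langle\nabla k_j,G\rangle/\sigma$ for $j\ge1$. Also put $W_0=R$ and $\ell_0=0$. Then
$$\langle W_j,\nabla h\rangle=\ell_j(h),\qquad\langle W_j,G\rangle=0,\qquad j=0,\dots,m.\tag{5}$$

*Step 2: rounding.* Fix $\epsilon_1>0$. By truncation and recentering, bounded variables are dense among the square integrable variables with conditional mean zero given $X$. On these bounded variables, the map $G'\mapsto(\langle W_j,G'\rangle)_{j=0}^m$ has a linear right inverse on its finite-dimensional range. Correcting an approximant of $G$ by this inverse gives a bounded $G'$ with
$$E(G'\mid X)=0,\qquad\langle W_j,G'\rangle=0\ \text{ for all }j,\qquad\|G-G'\|\le\epsilon_1/2.$$
Take $\delta=\epsilon_1/2$ and $J=\lfloor G'/\delta+\upsilon\rfloor$, with $\upsilon$ independent and uniform on $(0,1)$. This rounding is conditionally unbiased. Hence, for some integer $B\ge1$,
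$$|J|\le B,\quad E(J\mid X)=0,\quad E(W_jJ)=0,\quad\|G-\delta J\|\le\epsilon_1.\tag{6}$$

*Step 3: a coupling with labels.* Let $K=NB$ with $N\ge5$. Divide the labels $1,\dots,K$ into $N$ consecutive blocks of length $B$. Draw $U_0$ uniformly and independently, and put $U_1=U_0+J$ modulo $K$. Each $U_a$ separately is uniform and independent of the variables in Steps 1 and 2.

For a function $h(s,k)$, write $\nabla h=h(S_1,U_1)-h(S_0,U_0)$ and $\bar h(s)=K^{-1}\sum_kh(s,k)$. By (5),
$$E(W_j\nabla h)=\ell_j(\bar h).\tag{7}$$

The label wraps around on the events $O_+=\{U_0+J>K\}$ and $O_-=\{U_0+J<1\}$. Let $O$ be their union. Given the earlier variables, $O_\pm$ has probability $\max(\pm J,0)/K$. Thus (6) gives
$$P(O_+\mid X)=P(O_-\mid X)=:o(X),\quad E\{W_j(1_{O_+}-1_{O_-})\}=0,\quad\|W_j1_O\|\le N^{-1/2}\|W_j\|.\tag{8}$$
On $O_+$, $U_0$ is in the last block and $U_1$ is in the first. On $O_-$ the positions are reversed.

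Let $\mu_a^\pm(\cdot\mid x)$ be the law of $(Z_a,U_a)$ given $X=x$ and $O_\pm$. Define four measures for $(X,Z_0,U_0,Z_1,U_1)$.

- $M_1$ is the law just constructed, restricted to $O^c$.
- $M_2=P_X(dx)\,o(x)\{\mu_0^+\otimes\mu_1^-+\mu_0^-\otimes\mu_1^+\}$. This pairs the wrapped observations anew, with both labels in the same block.
- Under $M_3$, $(X,Z_0,Z_1)\sim Q_\perp$. Independently, a block is drawn uniformly, and the two labels are drawn independently and uniformly from it.
- Under $M_4$, $(X,Z_0,Z_1)\sim Q_\perp$. The labels are uniform on $1,\dots,K$, independently of each other and of the rest.

By the first identity in (8), $M_2$ restores exactly the margins removed from $M_1$. With $\lambda_N=1-N^{-1/2}-N^{-3}\ge1/2$, put
$$M=\lambda_N(M_1+M_2)+N^{-1/2}M_3+N^{-3}M_4.$$
Under $M$, $(X,Z_a,U_a)$ has law $P_a\otimes{\rm Unif}$. The law of $(X,Z_0,Z_1)$ under $M$ tends to $Q_0$ in total variation as $N\to\infty$. Since $M\ge N^{-3}M_4$, Lemma 1 shows that the enlarged marker has an oracle $f^*$ under $M$.

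*Step 4: locating this oracle.* Write $\|\cdot\|_M$ for the $L^2(M)$ norm. In this step, $E$ refers to the construction in (7), and constants may depend on Steps 1 and 2 but not on $N$ or $h$.

Let $h'$ be $h$ minus its mean on each block, computed under $F\otimes{\rm Unif}$. Applying Lemma 1 block by block gives
$$\sum_aEh'(S_a,U_a)^2\le\frac2\kappa\int(\nabla h)^2dM_3\le\frac{2N^{1/2}}\kappa\|\nabla h\|_M^2.$$
On $O$, the difference $\nabla h-\nabla h'$ is a constant multiple of $1_{O_+}-1_{O_-}$. By (8), $E(W_j1_O\nabla h)=E(W_j1_O\nabla h')$. The Cauchy–Schwarz inequality, (7) and (8) now yield
$$|\ell_j(\bar h)-E(W_j1_{O^c}\nabla h)|\le CN^{-1/4}\|\nabla h\|_M,\qquad j=0,\dots,m.\tag{9}$$

Consider $f(s,k)=g(s)+\delta k$. On $O^c$,
$$D-\nabla f=R+(G-\delta J).$$
Under $M_2$ and $M_3$, we have $|D-\nabla f|\le\sum_a|Y_a-g(S_a)|+\delta B$. Under $M_4$ the same holds with $\delta K$ in place of $\delta B$. The $(X,Z_a)$ margin of $M_2$ is at most $P_a/N$. Consequently
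$$\int(D-\nabla f)^2\,d(M-\lambda_NM_1)\le CN^{-1/2}.$$
Together with (6), and (9) for $j=0$, this gives
$$\left|\int(D-\nabla f)\nabla h\,dM\right|\le(\epsilon_1+CN^{-1/4})\|\nabla h\|_M.$$

Take $h=f^*-f$. By the normal equations the left side is $\|\nabla h\|_M^2$, so $\|\nabla h\|_M\le\epsilon_1+CN^{-1/4}$. Now $\bar f$ equals $g$ up to a constant, and $\|1_{O^c}\nabla h\|\le\sqrt2\|\nabla h\|_M$. A second use of (9) gives
$$\limsup_{N\to\infty}|\ell_j(\bar f^*)-\ell_j(g)|\le\sqrt2\|W_j\|\epsilon_1.$$
The $W_j$ were chosen before $\epsilon_1$. We can thus fix $\epsilon_1$, and then $N$, so that these errors are as small as desired and the $(X,Z_0,Z_1)$ margin of $M$ is interior to the given neighborhood.

*Step 5: encoding the labels in the marker.* From now on, $(X,Z_0,U_0,Z_1,U_1)\sim M$. For $i\ge1$, let $T_a$ consist of $X$ and the dyadic cube of side $2^{-i}$ containing $Z_a$. There are countably many cubes, so by (C1) the law of $S_a$ given $T_a$ is almost surely atomless.

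Assign independent uniform labels to the cells of a dyadic partition of the marker space, and let $u(s)$ be the label of the cell containing $s$. For any finite atomless signed measure $\mu$, the variable $\mu\{u=k\}$ has mean equal to $1/K$ times the total mass of $\mu$. Its variance is at most $\sum_{\rm cells}|\mu|({\rm cell})^2$. As the partition is refined, this sum tends to the $|\mu|\otimes|\mu|$ measure of the diagonal, which is zero.

Apply this to the conditional laws of $S_a$ given $T_a$, using dominated convergence. Apply it also to the measures $\psi_jf^*(\cdot,k)\,dF$, where $\ell_j(h)=\int\psi_jh\,dF$. It follows that there is a deterministic labeling $u_i$ with two properties.

1. For each $a$, the expected total variation distance between the law of $u_i(S_a)$ given $T_a$ and the uniform law is below $1/i$.
2. The function $g_i(s)=f^*\{s,u_i(s)\}$ satisfies $|\ell_j(g_i)-\ell_j(\bar f^*)|<1/i$ for every $j$.

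Given $T_a$, the label $U_a$ is uniform. By a maximal coupling given $T_a$, change $U_a$ to a label $\hat U_a$ having the conditional law of $u_i(S_a)$. Then draw $\hat Z_a$ from the conditional law of $Z_a$ given $T_a$ and $u_i(S_a)=\hat U_a$. Use independent randomization in the two arms. We obtain
$$(X,\hat Z_a)\sim P_a,\qquad|\hat Z_a-Z_a|\le C2^{-i},\qquad P\{u_i(\hat S_a)\ne U_a\}<1/i.$$

The law $Q_i$ of $(X,\hat Z_0,\hat Z_1)$ is thus a coupling, and it converges weakly to the margin of $M$. The procedure maps $M_4$ to $Q_\perp$, so $Q_i\ge N^{-3}Q_\perp$. Given $X$, $Q_i$ is a countable mixture of products of laws that are absolutely continuous with respect to $P_0(\cdot\mid X)$ and $P_1(\cdot\mid X)$. Hence $Q_i$ is regular.

For each $\varphi\in L^2(P_a\otimes{\rm Unif})$,
$$\varphi\{X,\hat Z_a,u_i(\hat S_a)\}\to\varphi(X,Z_a,U_a)\quad\text{in }L^2.\tag{10}$$
With the label held fixed, this is clear for bounded continuous $\varphi$. It extends by density because both arguments have law $P_a$. A label mismatch contributes at most $2\max_k|\varphi(X,Z_a,k)|$ on an event of vanishing probability.

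Let $R^*=D-\nabla f^*$ and $r_a(X,Z_a,U_a)=E(R^*\mid X,Z_a,U_a)$. For $h$ with $\int h\,dF=0$, put $\tilde h(s,k)=KI\{k=u_i(s)\}h(s)$. The variable $\hat Z_a$ is generated from $(X,Z_a,U_a)$ and independent randomness. Therefore, using (10) and uniformly in $h$,
$$\begin{aligned}E\{R^*h(\hat S_a)\}&=E\{r_a(X,Z_a,U_a)h(\hat S_a)\}\\&=E[r_a\{X,\hat Z_a,u_i(\hat S_a)\}h(\hat S_a)]+o(1)\|h\|_F\\&=E\{R^*\tilde h(S_a,U_a)\}+o(1)\|h\|_F.\end{aligned}$$
The last equality uses $(X,\hat Z_a)\sim P_a$ and the independence of $U_a$ from $(X,Z_a)$. By the normal equations for $f^*$, the last expectation is the same in both arms.

By (10), the residual $D-\nabla g_i$ evaluated at $(\hat Z_0,\hat Z_1)$ also converges to $R^*$ in $L^2$. We conclude that
$$|E_{Q_i}\{(D-\nabla g_i)\nabla h\}|\le o(1)\|h\|_F\quad\text{uniformly in }h.$$
For $h=g_{Q_i}-g_i$, the left side equals $E_{Q_i}(\nabla h)^2\ge\kappa N^{-3}\|h\|_F^2$. As $N$ is fixed, $\|g_{Q_i}-g_i\|_F\to0$. Thus $\ell_j(g_{Q_i})\to\ell_j(\bar f^*)$, which proves (b).

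Finally, $\mathcal K$ is closed and convex, hence weakly closed. With (1), parts (a) and (b) show that it is the weak closure of $\mathcal I$. ∎

## Appendix 2

### Sharp bounds for linear contrasts

**Proof of Theorem 2.** Regular couplings form a convex set. Along a segment between two of them, the normal equations vary affinely and are uniformly coercive, so $g_Q$ varies continuously. The values $\ell(g_Q)$ over regular $Q$ therefore form an interval. By Theorem 1 this interval is a dense subset of $\ell(\mathcal K)$. It remains to find the infimum and supremum of $\ell(\mathcal K)$.

Let $\overline\Phi(t,h)=\max_Q\Phi(Q,t,h)$, which is concave in $t$ and convex in $h$. The set $\mathcal B_h=\{t\in\mathcal T:\overline\Phi(t,h)\ge0\}$ is the ball with center $(\tau^*+\tau_h)/2$ and radius $\{\overline L(h)-L_*\}^{1/2}/2$. With $\mathcal B=\bigcap_h\mathcal B_h$, we have
$$\mathcal K=\{g:\tau_g\in\mathcal B\}.$$
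By Lemma 2, $\tau^*$ is interior to $\mathcal B$ in $\mathcal T$. Since $\mathcal B$ is convex, $\{\tau_g:g\in\mathcal K\}$ is dense in $\mathcal B$.

For (a), observe that $\ell_-=\sup_h\min_{t\in\mathcal B_h}\langle w,t\rangle\le\inf_{t\in\mathcal B}\langle w,t\rangle$. Suppose that the half-space $\mathcal D=\{t\in\mathcal T:\langle w,t\rangle\le\theta\}$ misses $\mathcal B$ for some $\theta>\ell_-$. Balls are weakly compact, so $\mathcal D$ misses a finite intersection $\bigcap_i\mathcal B_{h_i}$. The convex set
$$\{y:\text{ for some }t\in\mathcal D,\ y_i\le\overline\Phi(t,h_i)\text{ for all }i\}$$
then misses the nonnegative orthant. Separation gives a probability vector $(\lambda_i)$ with $\sum_i\lambda_i\overline\Phi(t,h_i)\le0$ on $\mathcal D$.

For $h=\sum_i\lambda_ih_i$, convexity gives $\overline\Phi(t,h)\le0$ on $\mathcal D$. But $\mathcal B_h$ has positive radius and $\min_{\mathcal B_h}\langle w,t\rangle<\theta$. So $\mathcal D$ meets its interior, where $\overline\Phi(t,h)>0$, a contradiction. This identifies the lower endpoint, and replacing $w$ by $-w$ identifies the upper one. The strict inequalities hold because $\tau^*$ is interior and $w\neq0$.

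For (b), $\ell$ must be unbounded on $\{k:\|\tau_k\|\le1\}$, since otherwise the Riesz theorem would supply $w$. Choose $g$ with $\tau_g$ interior to $\mathcal B$. There are $k$ with $\|\tau_k\|$ arbitrarily small and with any prescribed value of $\ell(k)$. For these, $g+k\in\mathcal K$. Hence $\ell(\mathcal K)=\mathbb R$. ∎

## Appendix 3

### Limits of inference and asymptotic normality

**Proof of Theorem 3.** A number $p$ lies in $[p_-,p_+]$ exactly when
$$|\Delta+\Delta_h-2\Delta p|\le\overline L(h)^{1/2}\quad\text{for all }h.\tag{11}$$
Jensen's inequality shows that $p=1$ satisfies (11) under every law. Under (C2) and (C3), Lemma 2 gives $\overline L(h)\ge(\Delta-\Delta_h)^2+c(1+\|h\|_F^2)$. Since $|\Delta-\Delta_h|\le\Delta+2\|h\|_F$, the slack in (11) at $p=1$ is bounded away from zero. Thus $p_-<1<p_+$.

The rest uses contamination, in the spirit of Bahadur & Savage (1956) and Canay et al. (2013). Since $F$ is atomless, there are disjoint cubes $\mathsf B_0,\mathsf B_1,\dots$ with $F(\mathsf B_j)\le16^{-j}$. Let $\mathsf A_1,\mathsf A_2,\dots$ list each rational box in the covariate space infinitely often.

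Define an observed law $P'$ by retaining $(X,A,Y_A)$ and redrawing the marker given $(X,A)$. In arm 0, draw it uniformly from $\mathsf B_0$. In arm 1, draw it uniformly from $\mathsf B_j$ with probability $2^{-j}I(X\in\mathsf A_j)$ for $j\ge1$, and otherwise from $\mathsf B_0$. Put $P^\epsilon=(1-\epsilon)P+\epsilon P'$ for $0<\epsilon<1$.

Condition (C1) and overlap persist under $P^\epsilon$. So does (C3), because expected conditional variance is concave under mixing. Writing ${\rm sd}$ for standard deviation, the Cauchy–Schwarz inequality gives
$$\begin{aligned}{\rm sd}\,E_{P^\epsilon}\{h(S_a)\mid X\}&\le(1-\epsilon)\rho_0\,{\rm sd}_Ph(S_a)+\epsilon\,{\rm sd}_{P'}h(S_a)\\&\le\{(1-\epsilon)\rho_0^2+\epsilon\}^{1/2}\,{\rm sd}_{P^\epsilon}h(S_a).\end{aligned}$$
Hence (C2) persists too.

Under $P^\epsilon$, the function $h_j=2^j\epsilon^{-1}1_{\mathsf B_j}$ satisfies $\|\tau_{h_j}-1_{\mathsf A_j}\|\le2^{1-j}/\epsilon$. Thus $\mathcal T$ contains the indicator of every rational box and equals $L^2(P_X)$. By Theorem 2, interval (2) is sharp under $P^\epsilon$.

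Mixing couplings shows that $\overline L_{P^\epsilon}\ge(1-\epsilon)\overline L_P+\epsilon\overline L_{P'}$. By (11) and concavity of the square root, the interval for $P^\epsilon$ contains $(1-\epsilon)[p_-,p_+]+\epsilon$. So for small $\epsilon$, a given $p\in(p_-,p_+)$ is the oracle PTE of a regular coupling under $P^\epsilon$. Therefore $P(p\in\mathcal C_n)\ge1-\alpha-n\epsilon$. Let $\epsilon\to0$. ∎

**Proof of Theorem 4.** Condition on the first half. The bias of $\boldsymbol\Gamma$ is
$$\sum_aE\{(\pi_a/\hat\pi_a-1)(\boldsymbol\zeta_a-\hat{\boldsymbol\zeta}_a)\}=o_p(n^{-1/2}).$$
The target vector is $O_p(1)$, with $\Delta>0$ fixed and $\Lambda\ge v_*$. The delta-method remainder is thus $O_p(n^{-1})$. The fourth moment condition makes the sample covariance consistent, and the Berry–Esseen theorem gives (a).

For (b), let $k=\hat h-h^\circ$ and $\chi=\hat\phi-\phi^\circ$. Let $\nu_a^\pm$ correspond to $(h^\circ\pm k,\phi^\circ\pm\chi)$. Suppress $x$, and let $y_r$ be the derivative of $\phi^{\circ*}$ at $r$, which is $C$-Lipschitz in $r$. Strong convexity gives
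$$(\phi^\circ\pm\chi)^*(r)\le\phi^{\circ*}(r)\mp\chi(y_r)+\sup_{z\ge0}\left(\gamma z-\frac{z^2}{2C}\right)=\phi^{\circ*}(r)\mp\chi(y_r)+\frac{C\gamma^2}2.$$
Second differences of $\phi^\circ$ and $\phi^{\circ*}$ with step $z$ are at most $Cz^2$. Also,
$$|\chi(r+z)-\chi(r-z)|\le2\gamma|z|,\qquad|\chi(y_{r+z})-\chi(y_{r-z})|\le2C\gamma|z|.$$
It follows that $\nu_a^++\nu_a^--2\nu_a^\circ\le C_1\{k(S_a)^2+\gamma(X)^2\}$ for a constant $C_1$.

Let $\eta$ be the expectation of this bound summed over $a$. Let $\Lambda^\circ$ and $\Lambda^+$ correspond to $(h^\circ,\phi^\circ)$ and $(\hat h,\hat\phi)$. Then $\overline L(h^\circ-k)\le2\Lambda^\circ-\Lambda^++\eta$. Using $h^\circ-k$ in (2), and concavity of the square root, we get
$$2\Delta\{p_-+p(\hat h,\hat\phi)\}\ge2(\Delta+\Delta_{h^\circ})-2(\Lambda^\circ+\eta/2)^{1/2}\ge4\Delta p_--\frac{\eta}{2\sqrt{\Lambda^\circ}}.$$
Rearranging proves the bound in (b), and its last assertion follows from (a). ∎

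## Appendix 4

### Closed-form bounds

Put $\psi=E(A^*\mid S^*)$, so that $\|\psi\|^2=1-v_A$, and $k=E(Y^*\mid S^*)-h(S^*)$. Then
$$\Delta-\Delta_h=2v_{AY}+2\langle\psi,k\rangle,\qquad\overline L(h)\le2\sum_aE\{Y_a-h(S_a)\}^2=4(v_Y+\|k\|^2).$$
By (2),
$$\Delta(1-p_-)\le v_{AY}+\inf_{x\ge0}\{(v_Y+x^2)^{1/2}-x(1-v_A)^{1/2}\}=v_{AY}+(v_Av_Y)^{1/2}.$$
Reversing the signs gives the other endpoint of (3).

In the symmetric case, translate so that $z=0$, and let $h_{\rm o}$ be the odd part of $h$. Under the coupling $Z_1=-Z_0$, we have $D-\nabla h=2\{Y_1-h_{\rm o}(S_1)\}$. Hence $\Delta_h=\Delta_{h_{\rm o}}$ and $\overline L(h)\ge4E\{Y^*-h_{\rm o}(S^*)\}^2$. This gives the reverse inequalities, so the two intervals coincide.

For the examples, put $b=\Delta-\Delta_h$ and normalize $Ek=0$. Under working independence the loss is $2v_Y+2\|k\|^2+b^2/2$. Its minimum for fixed $b$ is
$$2v_Y+\frac{(b-2v_{AY})^2}{2(1-v_A)}+\frac{b^2}2.\tag{12}$$
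Minimizing over $b$ gives $\Delta-\Delta_{g_{\rm opt}}=2v_{AY}/(2-v_A)$. In Example 2, $E(Y_a\mid S_a)=a\Delta$, so $v_{AY}=\Delta v_A/2$.

In Example 1, $v_{AY}=0$ and $v_Y=1-\rho^2$. There $g\in\mathcal K(Q_\perp)$ exactly when $\{2\Delta(1-{\rm PTE}_g)-b\}^2$ is at most (12) for all $b$. This is equivalent to
$$|1-{\rm PTE}_g|\le\Delta^{-1}\{v_Av_Y/(4-2v_A)\}^{1/2}.$$
In both examples $v_A=E\,{\rm sech}^2(\mu^2/4+\mu\varepsilon/2)$ with $\varepsilon\sim N(0,1)$, where $\mu=0.5$ in Example 2.
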